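# The Price of Scaling Invariance in the Eirola–Nevanlinna Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vuik and Van der Vorst made the Eirola–Nevanlinna (EN) method scaling invariant by computing its relaxation parameter from the current residual. We determine how far the resulting method, EN3, can fall behind GMRES in exact arithmetic. Let the symmetric part of $A$ be positive definite, and let $\kappa$ bound the ratio of $\|A\|$ to the least eigenvalue of that part. Among the systems of any order that GMRES solves to tolerance $\epsilon$ within $d$ steps, the largest number of EN3 steps has the exact order $\kappa\min\{\ln(1/\epsilon),\,d\ln\kappa\}$, provided that $d\ge4$ and $e^{-\kappa}\le\epsilon\le10^{-4}$. The worst ratio of the two step counts has order $\kappa\ln\kappa$. Other parameter rules can save at most the logarithm. Every deterministic rule that uses a prescribed finite set of Krylov inner products in each step loses a factor of order $\kappa$ at small tolerances, unless it returns zero whenever those Krylov vectors are independent. For symmetric positive definite matrices and a fixed tolerance $\epsilon\le1/10$, the worst ratio for EN3 has order $\sqrt\kappa$.

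## INTRODUCTION

This paper concerns the relation between GMRES (Saad and Schultz, 1986) and the EN method (Eirola and Nevanlinna, 1989). Vuik and Van der Vorst (1992) proved that $k$ steps of EN cannot give a smaller residual than $2k$ steps of GMRES. They also found that EN depends strongly on the scaling of the matrix, and they proposed a variant, EN3, which needs no estimate of the scale. In their experiments EN3 generally matched or improved on the original method. Their inequality limits the gain over GMRES. Our aim is to find the largest possible loss for positive definite matrices, which they identify as safe for the method.

EN was followed by nested methods such as GMRESR (Van der Vorst and Vuik, 1994) and GCRO (De Sturler, 1996), and by the family of Meier Yang and Gallivan (1995). The technique of building a matrix around prescribed residuals is familiar from Greenbaum, Pták, and Strakoš (1996). It has been used for restarted GMRES (Vecharynski and Langou, 2009) and for pairs of GMRES variants (Matalon and Spillane, 2025). Closest in purpose is Güttel and Nyman (2026), where a system is constructed that attains a residual bound for flexible GMRES. That bound is expressed in the inner tolerance. We instead fix the performance of full GMRES and keep control of the field of values. We know of no earlier sharp comparison of this kind for an EN-type method.

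Section 1 describes the methods and shows that a suitably scaled EN never takes more steps than GMRES. In Section 2 we construct systems by running EN3 backwards. On one of them GMRES and EN need at most 4 steps, while EN3 needs more than 27,000. Section 3 proves that the construction is optimal up to a constant factor, in the range of parameters stated in the abstract. In Section 4 we consider other rules for computing the parameter from Krylov inner products. Section 5 treats symmetric positive definite matrices.

## 1. THE METHODS AND TWO BASIC PROPERTIES

All matrices are real, all norms are Euclidean, and arithmetic is exact. We absorb the preconditioner $H_0$ into the matrix, so that $A$ stands for $AH_0$. Put

$$\alpha(A)=\min_{\|x\|=1}x^TAx,\qquad \kappa(A)=\|A\|/\alpha(A).$$

We call $A$ positive definite if $\alpha(A)>0$. Symmetry is not implied. Let $\Pi_j$ be the set of polynomials $p$ of degree at most $j$ with $p(0)=1$. The GMRES residuals satisfy $\|r_j^G\|=\min_{p\in\Pi_j}\|p(A)r_0\|$.

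Let $X_k$ be the orthogonal complement of $c_0,\dots,c_{k-1}$, and let $Q_k$ be the orthogonal projector onto $X_k$, with $Q_0=I$. We consider the iteration

$$\xi_k=Q_k(I-\gamma_kA)r_k,\qquad c_k=\frac{Q_kA\xi_k}{\|Q_kA\xi_k\|},\qquad r_{k+1}=Q_{k+1}\xi_k. \tag{1.1}$$

Three choices of the parameter are of interest.

1. A constant $\gamma_k=\rho\ne0$ gives EN with scaling parameter $\rho$.
2. The choice $\gamma_k=r_k^TAr_k/\|Ar_k\|^2$ gives EN3 (Vuik and Van der Vorst, 1992, Section 4.5). It is characterized by $(I-\gamma_kA)r_k\perp Ar_k$.
3. The choice $\gamma_k=0$ gives GCR (Eisenstat, Elman, and Schultz, 1983).

From now on $A$ is positive definite. If $\xi_k\neq0$, then $\xi_k^TQ_kA\xi_k>0$, so $c_k$ is defined and $c_k^T\xi_k>0$. If $\xi_k=0$, the system is solved, and all later $r_j$ and $\xi_j$ are taken to be zero. For $0<\epsilon<1$, let $N(\epsilon)$ be the least $k$ with $\|r_k\|\le\epsilon\|r_0\|$. A superscript indicates the method.

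As in De Sturler (1996), we use the projected operator $A_k=Q_kA|_{X_k}$. The first lemma adapts Theorem 3.1 of Vuik and Van der Vorst (1992) to this operator. It shows that a factor $1-\gamma_k\lambda$, once introduced, remains present.

**LEMMA 1.1.** *For $j>k$ we have $r_j=s(A_k)\xi_k=s(A_k)(I-\gamma_kA_k)r_k$ with $s\in\Pi_{2(j-k)-1}$.*

*Proof.* Let $V_i=\operatorname{span}\{A_k\xi_k,\dots,A_k^i\xi_k\}$. We claim that $c_k,\dots,c_{j-1}$ and $r_j-\xi_k$ lie in $V_{2(j-k)-1}$. This is clear for $j=k+1$. On $X_k$, the projector $Q_j$ only subtracts a combination of $c_k,\dots,c_{j-1}$. The claim for $j$ therefore gives $\xi_j-\xi_k\in V_{2(j-k)}$, and then $c_j,\ r_{j+1}-\xi_k\in V_{2(j-k)+1}$. ∎

**LEMMA 1.2.** *For any parameters, $\|r_d\|\le\|r_d^G\|\prod_{k<d}\|I-\gamma_kA\|$.*

*Proof.* We may assume that $r_d\ne0$. Put $b_k=\min_{p\in\Pi_{d-k}}\|p(A_k)r_k\|$, so that $b_0=\|r_d^G\|$ and $b_d=\|r_d\|$. Fix $k<d$, and let $V_i=\operatorname{span}\{A_{k+1}^lr_{k+1}:1\le l\le i\}$.

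We have $Q_{k+1}A\xi_k=0$ and $\xi_k=r_{k+1}+\theta c_k$ with $\theta>0$. Hence $Q_{k+1}Ac_k\in V_1$. It follows by induction that $A_k^i\xi_k\in V_{i-1}+\mathbb Rc_k$ for $i\ge1$. Thus for every $p\in\Pi_{d-k}$ there is a $\tilde p\in\Pi_{d-k-1}$ with

$$\tilde p(A_{k+1})r_{k+1}=Q_{k+1}p(A_k)\xi_k=Q_{k+1}(I-\gamma_kA_k)p(A_k)r_k .$$

This gives $b_{k+1}\le\|I-\gamma_kA\|\,b_k$. ∎

In particular, $N^{EN}(\epsilon)\le N^G(\epsilon)$ whenever $\|I-\rho A\|\le1$. This holds for $0<\rho\le2\alpha(A)/\|A\|^2$, and in the symmetric case for $0<\rho\le2/\|A\|$.

We shall twice use a standard slowly converging system. Let $S$ be the shift of order $M$, with $Se_i=e_{i+1}$ and $Se_M=0$. For $\Lambda,\zeta>0$ and $0<\sigma<1$, put

$$B=\Lambda(I-\sigma S),\qquad z=\zeta(1,\sigma,\dots,\sigma^{M-1})^T. \tag{1.2}$$

Then $Bz=\Lambda\zeta e_1$, $\alpha(B)\ge\Lambda(1-\sigma)$, and $\|B\|\le2\Lambda$.

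## 2. SYSTEMS THAT SEPARATE EN3 FROM GMRES

In this section we hide the system (1.2) in a component of $r_0$ that is so small that GMRES can ignore it. The other components force EN3 to choose a large parameter many times in succession. These steps amplify the hidden component until it is comparable with the whole residual.

### 2.1. One Step Backwards

**LEMMA 2.1.** *Let $A$ be an operator on a Euclidean space $X'$, and let $r'\in X'$. Let $\gamma,L>0$ be such that $\gamma L\ne1$ and $I-\gamma A$ is nonsingular. Suppose that there is a $\theta>0$ with*

$$\theta^2=r'^T(I-\gamma A)^{-1}r'-\|r'\|^2. \tag{2.1}$$

*Adjoin a unit vector $c\perp X'$, and define*

$$Ac=Lc-Ar'/\theta,\qquad \xi=r'+\theta c,\qquad r=(I-\gamma A)^{-1}\xi .$$

*Then $A\xi=L\theta c$, $\ r'=(I-A/L)(I-\gamma A)r$, and $\xi\perp Ar$.*

*Proof.* The extended $I-\gamma A$ is block triangular and nonsingular. The first two identities follow from the definitions. Put $w=(I-\gamma A)^{-1}r'\in X'$. Then $w=r-Ar/L$, so $w-\xi=(\gamma-1/L)Ar$. Finally,

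$$\xi^T(w-\xi)=r'^Tw-\|r'\|^2-\theta^2=0.\qquad∎$$

### 2.2. The Construction

Let $m,M\ge1$ be integers, and let $L\ge\max\{400,\,2m+3\}$. In (1.2) take $\Lambda=L/4$ and $\sigma=1-132/L$. Then $\alpha(B)\ge33$ and $\|B\|\le L/2$, so

$$\|(I-\gamma B)^{-1}\|\le\tfrac1{32}\quad(\gamma\ge1),\qquad\|(I-B/L)^{-1}\|\le2. \tag{2.2}$$

Choose $\zeta$ such that $\|z\|^2+z^T(B-I)^{-1}z=1$. This implies $32/33\le\|z\|^2\le1$.

Let $f$ be a unit vector orthogonal to $\mathbb R^M$. On $X_m=\mathbb Rf\oplus\mathbb R^M$ define

$$A=\operatorname{diag}(\tfrac12,B),\qquad\xi_m=f+z,\qquad r_m=(I-A)^{-1}\xi_m=2f+(I-B)^{-1}z.$$

The choice of $\zeta$ makes $\xi_m$ orthogonal to $Ar_m=r_m-\xi_m$. Also $2\le\|r_m\|\le2.01$.

For $k=m-1,\dots,0$, apply Lemma 2.1 with $\gamma=1$ and $r'=r_{k+1}$. This defines $c_k$, $\xi_k$, $r_k$, and the extension of $A$ to $X_k=\mathbb Rc_k\oplus X_{k+1}$. For use in Section 3 we apply the lemma once more, with index $k=-1$ and any $\gamma\in[1,2)$.

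**LEMMA 2.2.** *All these steps are defined, and $\kappa(A)\le5L$ on $X_0$ and on $X_{-1}$. EN3, started from $r_0$ or from $r_{-1}$, generates the constructed vectors. Moreover, $\|r_k\|\le4\|r_{k+1}\|$ for $0\le k<m$, and $\gamma$ can be chosen to give $\|r_{-1}\|/\|r_0\|$ any value in $[4,\infty)$.*

*Proof.* Write $A=D+U$, where $D=\operatorname{diag}(LI,\frac12,B)$ and $U$ vanishes on $X_m$. Suppose that $\|Uc_j\|^2\le2$ for the vectors $c_j$ adjoined so far. Then $\|U\|^2\le2m+2\le L-1$. For $1\le\gamma<2$ we have

$$I-\gamma A=\Big(I+\frac{\gamma}{\gamma L-1}U\Big)(I-\gamma D),\qquad\Big\|\frac{\gamma}{\gamma L-1}U\Big\|\le\frac{20}{399}.$$

Put $h=2/(2-\gamma)\ge2$. By (2.2), the matrix $h^{-1}(I-\gamma D)^{-1}$ has norm 1 and differs from $ff^T$ by at most $1/64$ in norm. Hence

$$(I-\gamma A)^{-1}=h(ff^T+R),\qquad\|R\|\le\tfrac1{64}+\tfrac{20}{379}<\tfrac18. \tag{2.3}$$

We prove the bound on $Uc_k$ by downward induction, together with the inequality $\|\xi_k\|\le2f^T\xi_k$ for $k\ge0$. The latter holds for $k=m$.

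Assume it for $k+1$. By (2.3) with $\gamma=1$, the vector $r_{k+1}$ is a positive multiple of $f+u$ with $\|u\|\le1/4$. Thus $f^Tr_{k+1}\ge\sqrt{15/16}\,\|r_{k+1}\|$. Substitution of (2.3) into (2.1) gives

$$\tfrac58\le\tfrac{13}{16}h-1\le\frac{\theta^2}{\|r_{k+1}\|^2}\le\tfrac98h-1, \tag{2.4}$$

so the step is defined. The decomposition $r_{k+1}=\xi_{k+1}+Ar_{k+1}$ is orthogonal, and therefore

$$\|Uc_k\|^2=\|Ar_{k+1}\|^2/\theta^2\le8/5 .$$

If $\gamma=1$, then (2.4) yields $\|\xi_k\|\le\frac32\|r_{k+1}\|\le2f^Tr_{k+1}=2f^T\xi_k$. This completes the induction.

For $\gamma=1$, (2.3) also gives $\|r_k\|\le\frac94\|\xi_k\|<4\|r_{k+1}\|$. The vector $r_{-1}$ depends continuously on $\gamma$, and $\|r_{-1}\|\ge\|\xi_{-1}\|\ge\theta\to\infty$ as $\gamma\to2$. So every ratio in $[4,\infty)$ occurs.

Let $x'$ be the component of $x$ in the span of the $c_j$. Then

$$x^TAx\ge\tfrac12\|x\|^2+(L-\tfrac12)\|x'\|^2-\|U\|\,\|x'\|\,\|x\|\ge\tfrac14\|x\|^2 .$$

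Since $\|A\|\le L+\sqrt L$, we obtain $\kappa(A)\le5L$.

Finally, each $X_k$ is invariant under $A$. The relation $\xi_k\perp Ar_k$ shows that EN3 selects the parameter used in the construction. Since $A\xi_k$ is a positive multiple of $c_k$, it then produces $c_k$ and $r_{k+1}$. ∎

### 2.3. The Two Convergence Curves

We need one general property of EN3. The vector $u=r_k-\xi_k=\gamma_kQ_kAr_k$ satisfies $\|u\|^2\le\gamma_k^2\|Ar_k\|^2=r_k^Tu$. Hence $\xi_k^Tu\ge0$, and

$$\|\xi_k\|^2\le\xi_k^Tr_k,\qquad\|r_{k+1}\|\le\|\xi_k\|\le\|r_k\|. \tag{2.5}$$

**THEOREM 2.3.** *Let $\omega=\sqrt{2m}/L$. The system constructed on $X_0$ satisfies*

$$\|r_{j+1}^G\|\le2(\omega^j+16^{-m})\|r_0\|\qquad(j\ge0), \tag{2.6}$$

$$\|r_k^{EN3}\|\ge4^{-m-1}e^{-400k/L}\|r_0\|\qquad(0\le k\le M/4). \tag{2.7}$$

*Proof.* Let $y=(I-B)^{-m-1}(I-B/L)^{-m}z$. By Lemma 2.1,

$$(I-A)^{m+1}(I-A/L)^m(r_0-y)=\xi_m-z=f.$$

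For $0\le j\le m$, put $p_j(\lambda)=(1-2\lambda)(1-\lambda/L)^j$ and $v_j=p_j(A)(r_0-y)$. Since $(I-2A)f=0$ and $I-A$ is nonsingular, $v_m=0$.

Split $v_j=v_j'+v_j''$ with $v_j'\perp X_m$ and $v_j''\in X_m$. On $X_0$ we have $\|U\|/L\le\omega\le1/20$. The recurrence $v_{j+1}=(I-D/L)v_j''-Uv_j'/L$ gives

$$\|v_{j+1}'\|\le\omega\|v_j'\|,\qquad\|v_j''\|\le2\big(\|v_{j+1}''\|+\omega\|v_j'\|\big).$$

Downward induction from $v_m=0$ shows that $\|v_j''\|\le\|v_j'\|$. Furthermore,

$$\|v_0'\|\le\|(I-2A)r_0\|=\|\xi_0-Ar_0\|=\|r_0\|.$$

Thus $\|v_j\|\le2\omega^j\|r_0\|$. From $(I-2B)(I-B)^{-1}=2I-(I-B)^{-1}$ and (2.2) we obtain

$$\|p_j(B)y\|\le(2+\tfrac1{32})\,32^{-m}2^m\le2\cdot16^{-m}\|r_0\|,$$

because $\|r_0\|\ge\|r_m\|\ge2$. This proves (2.6) for $j\le m$. For $j>m$, use $p_m$ and $v_m=0$.

Now let $1\le k\le M/4$. By Lemma 1.1, the component of $r_{m+k}$ in $\mathbb R^M$ is $s(B)z$ with $s\in\Pi_{2k-1}$. Since $Bz$ is a multiple of $e_1$, the vectors $s(B)z$ and $z$ agree beyond the first $2k$ coordinates. Using (2.5) and $M-2k\ge M/2$, we find

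$$\|r_k\|^2\ge\|r_{m+k}\|^2\ge\zeta^2\sum_{i=2k}^{M-1}\sigma^{2i}\ge\tfrac12\sigma^{4k}\|z\|^2 .$$

The estimate (2.7) follows from $\|z\|^2\ge32/33$, $\|r_0\|\le2.01\cdot4^m$, and $\sigma^2\ge e^{-400/L}$. ∎

**EXAMPLE 1.** Take $L=10^6$, $m=11$, and $M=120{,}000$. Then (2.6) gives $\|r_4^G\|\le1.2\times10^{-13}\|r_0\|$. For $\rho=1/\|A\|$ we have $\|I-\rho A\|\le\sqrt2$, so Lemma 1.2 gives $\|r_4^{EN}\|\le4\|r_4^G\|$. Together with (2.7), this proves the entries of Table 1.

TABLE 1. Bounds on the number of steps for $\epsilon=10^{-12}$

| Method | Steps |
|---|---|
| GMRES | at most 4 |
| EN with $\rho=1/\lVert A\rVert$ | at most 4 |
| EN3 | more than 27,000 |

## 3. A SHARP COMPARISON OF EN3 AND GMRES

We now show that these examples cannot be improved by more than a constant factor. We begin with a convergence bound for EN3.

**LEMMA 3.1.** *If $\kappa(A)\le\kappa$, then for all $\epsilon\in(0,1)$,*

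$$N^{EN3}(\epsilon)\le3+\min\big\{4\kappa\ln(1/\epsilon),\ (1+4\kappa\ln\kappa)N^G(\epsilon)\big\}.$$

*Proof.* Put $x_k=\|\xi_k\|^2$. Since $\xi_k^T\xi_{k-1}=\xi_k^Tr_k$, (2.5) gives $\|\xi_k-\xi_{k-1}\|^2\le x_{k-1}-x_k$. Since $A\xi_k\in\operatorname{span}\{c_0,\dots,c_k\}$, we have $\xi_j^TA\xi_k=0$ for $j>k$. Consequently, for $k\ge1$,

$$\alpha(A)x_k\le\xi_k^TA\xi_k=(\xi_k-\xi_{k+1})^TA(\xi_k-\xi_{k-1})\le\tfrac12\|A\|(x_{k-1}-x_{k+1}).$$

Hence $x_{k-1}\ge(1+2/\kappa)x_{k+1}\ge e^{1/\kappa}x_{k+1}$, and so $\|r_{k+2j+1}\|\le e^{-j/(2\kappa)}\|r_k\|$ for all $k,j\ge0$. From any iterate, a reduction by a factor $t\ge1$ therefore takes at most $4\kappa\ln t+3$ steps. This proves the first bound.

Next, $0<\gamma_k\le1/\alpha(A)$. By convexity in $\gamma_k$,

$$\|I-\gamma_kA\|^2\le1-2\gamma_k\alpha(A)+\gamma_k^2\|A\|^2\le\max\{1,\kappa^2-1\}\le\kappa^2 .$$

With $d=N^G(\epsilon)$, Lemma 1.2 gives $\|r_d\|\le\kappa^d\epsilon\|r_0\|$. Taking $t=\kappa^d$ proves the second bound. ∎

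The first bound has the same order as the GMRES bound of Beckermann, Goreinov, and Tyrtyshnikov (2005). The loss in Example 1 is therefore invisible in a comparison of these two bounds. To measure it we make the following definition.

**DEFINITION 3.2.** $W(\kappa,d,\epsilon)$ is the largest value of $N^{EN3}(\epsilon)$ over all positive definite systems, of any order, with $\kappa(A)\le\kappa$ and $N^G(\epsilon)\le d$.

**THEOREM 3.3.** *There is an absolute constant $C_0>0$ such that, for $d\ge4$ and $e^{-\kappa}\le\epsilon\le10^{-4}$,*

$$C_0\le\frac{W(\kappa,d,\epsilon)}{\kappa\min\{\ln(1/\epsilon),\ d\ln\kappa\}}\le5 .$$

*Proof.* The assumptions imply $\kappa>9$, so the upper bound follows from Lemma 3.1.

Put $L=\kappa/5$. The denominator is at most $\kappa^2$, and $W\ge1$. For the lower bound we may therefore assume that $L\ge2^{24}$. Let $m$ be the largest integer with

$$2m+3\le L,\qquad16^{-m}\ge L^{-(d-3)/2},\qquad16^{-m}\ge\epsilon .$$

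Then $m\ge3$. Since $\ln(1/\epsilon)\le5L$, the number $m-2$ is at least an absolute constant times $\min\{\ln(1/\epsilon),d\ln\kappa\}$.

Take the system on $X_{-1}$, with $M\ge mL$ and initial residual $r_{-1}$. By Lemma 2.2 we can arrange that

$$\epsilon\|r_{-1}\|=4\cdot16^{-m}\|r_0\| .$$

Since $\omega\le L^{-1/2}$, (2.6) provides a $p\in\Pi_{d-2}$ with $\|p(A)r_0\|\le\epsilon\|r_{-1}\|$. We have $r_0=(I-A/L)(I-\gamma A)r_{-1}$, and so $N^G(\epsilon)\le d$.

After one step EN3 reaches $r_0$, and it then continues in the invariant subspace $X_0$. By (2.7), its residual norm after $k+1$ steps is at least

$$4^{m-2}e^{-400k/L}\,\epsilon\|r_{-1}\|\qquad(k\le M/4).$$

Hence $N^{EN3}(\epsilon)\ge(m-2)L\ln4/400$. ∎

Thus, within the range of the theorem, EN3 attains the order of its general bound for every $\epsilon\ge\kappa^{-4}$ on a system that GMRES solves in four steps.

**COROLLARY 3.4.** *The supremum of $N^{EN3}(\epsilon)/N^G(\epsilon)$, over all $\epsilon\in(0,1)$ and all positive definite systems with $\kappa(A)\le\kappa$, has the exact order $\kappa\ln\kappa$ as $\kappa\to\infty$.*

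*Proof.* Use Lemma 3.1, and Theorem 3.3 with $d=4$ and $\epsilon=1/\kappa$. ∎

## 4. OTHER CHOICES OF THE PARAMETER

One might try to avoid the loss by damping $\gamma_k$, by starting with a number of GCR steps, or by estimating the scale from Ritz values. In this section we show that such changes can save at most the factor $\ln\kappa$. Let $G_\nu$ be the Gram matrix of $r_0,Ar_0,\dots,A^\nu r_0$.

**DEFINITION 4.1.** A *rule* consists of a nondecreasing sequence of integers $\nu_k\ge2k+1$ and, for each $k$, a function that determines $\gamma_k\in\mathbb R$ from $G_{\nu_k}$. The rule is *nontrivial* if, for some positive definite system and some $k$, the matrix $G_{\nu_k}$ is nonsingular and $\gamma_k\ne0$.

Neither continuity nor scaling invariance is required. EN3 is a nontrivial rule with $\nu_k=2k+1$. A trivial rule coincides with GCR until the vectors that it inspects span an invariant subspace.

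**THEOREM 4.2.** *For every nontrivial rule there are positive constants $d,\delta,\epsilon_0,\kappa_0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $\kappa\ge\kappa_0$ there is a positive definite system with $\kappa(A)\le\kappa$ and $N^G(\epsilon)\le d$ on which the rule needs at least $\delta\kappa$ steps to reach the tolerance $\epsilon$.*

We change the matrix where the rule has not yet looked. This is the usual adversary argument of information-based complexity; see Nemirovsky (1992).

*Proof.* Take a system as in Definition 4.1, and let $k$ be the first index with $\gamma_k\ne0$ on this system. Put $\lambda_*=1/\gamma_k$. Restrict the system to its full Krylov subspace and use the Arnoldi basis. We obtain a positive definite, unreduced upper Hessenberg matrix $T$ of some order $d>\nu_k$, with $r_0=\|r_0\|e_1$. The matrix $G_{\nu_k}$ does not depend on the last column of $T$.

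The first $k$ steps are GCR steps. Since $c_j^Tr_j>0$, induction shows that for $j<k$ both $c_j$ and $r_{j+1}$ have their last nonzero entry in position $j+2$. Let $T_k=Q_kT|_{X_k}$. For $0\le i<d-k$, the last nonzero entry of $T_k^ir_k$ is in position $k+i+1$. These vectors therefore form a basis of $X_k$.

Replacing $T$ by $T+\eta r_ke_d^T$ leaves this basis unchanged, and for $\eta\ne0$ it adds a nonzero multiple of $r_k$ to $T_k^{d-k}r_k$. It thus changes only the constant term of the monic characteristic polynomial of $T_k$. After a small change of this kind, we may assume that $\lambda_*$ is not an eigenvalue of $T_k$. We now fix $T$, and normalize that polynomial to $\chi\in\Pi_{d-k}$.

In (1.2), take an integer $\Lambda=M\ge2$, with $\sigma=1-1/\Lambda$ and $\|z\|=1$. Then $\zeta^2\ge1/\Lambda$. Extend $r_0$ by zeros, and put

$$A=\begin{bmatrix}T&0\\ \tau ze_d^T&B\end{bmatrix}.$$

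The first $k$ steps and the parameter $\gamma_k$ are unchanged. For polynomials $t$ of degree less than $d-k$ we have

$$t(A_k)r_k=(t(T_k)r_k,\,0),\qquad\chi(A_k)r_k=(0,\,\beta\tau z),$$

where $\beta\neq0$ depends only on $T$ and $r_0$. Choose $\tau$ such that $\beta\tau=\epsilon\|r_0\|$. Since $\chi(A_k)r_k=p(A)r_0$ for some $p\in\Pi_d$, we have $N^G(\epsilon)\le d$. Also,

$$\alpha(A)\ge\min\{\alpha(T),1\}-|\tau|,\qquad\|A\|\le\|T\|+2\Lambda+|\tau|.$$

For small $\epsilon_0$ this gives $\kappa(A)\le C\Lambda$, with $C$ independent of $\epsilon$ and $\Lambda$. Take $\Lambda=\lfloor\kappa/C\rfloor$.

Suppose that $\|r_j\|\le\epsilon\|r_0\|$ and $2j\le\Lambda$. If $\epsilon_0<\|r_k\|/\|r_0\|$, then $j>k$. By Lemma 1.1, $r_j=q(A_k)r_k$ with $q\in\Pi_{2j}$ and $q(\lambda_*)=0$. Write $q=s\chi+t$ with $\deg t<d-k$. Then

$$r_j=\big(t(T_k)r_k,\ \epsilon\|r_0\|\,s(B)z\big).$$

Hence $\|s(B)z\|\le1$, and the coefficients of $t$ are $O(\epsilon)$, uniformly in $j$ and $\Lambda$. We have $s(0)=1-t(0)$ and $s(\lambda_*)=-t(\lambda_*)/\chi(\lambda_*)$. After decreasing $\epsilon_0$, we obtain

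$$|s(0)-1|\le\tfrac14,\qquad|s(\lambda_*)|\le\tfrac14 .$$

Now expand

$$s(\lambda)=s(0)+\lambda\sum_{i=0}^{2j-1}u_i\Big(\frac{\Lambda-\lambda}{\Lambda-1}\Big)^i .$$

Since $(\Lambda I-B)/(\Lambda-1)=S$, we have $s(B)z-s(0)z=\Lambda\zeta\sum_iu_ie_{i+1}$. It follows that $\sum_i u_i^2\le9/\Lambda$. At $\lambda=\lambda_*$, each power in the expansion has modulus at most $e^{|1-\lambda_*|}$. The Cauchy–Schwarz inequality gives

$$\tfrac12\le|s(\lambda_*)-s(0)|\le3|\lambda_*|\,e^{|1-\lambda_*|}\sqrt{2j/\Lambda}.$$

Thus $j$ is at least a fixed positive multiple of $\Lambda$. The same is trivially true if $2j>\Lambda$. ∎

The theorem does not cover parameters obtained from other information, such as the entries of $A$. Lemma 1.2 shows that bounds on $\|A\|$ and $\alpha(A)$ suffice to avoid the loss.

## 5. SYMMETRIC MATRICES

The matrices used so far are nonnormal. In this section we show that a large loss also occurs for symmetric positive definite (SPD) tridiagonal matrices. We describe them by lengths and masses, as in the theory of Stieltjes strings (Gantmacher and Krein, 2002).

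Let $n\ge2$ and $1=g_0>g_1>\dots>g_n=0$. Put $l_j=g_j^2-g_{j+1}^2$ and $\mu_0=1/l_0$, and choose $\mu_1,\dots,\mu_{n-1}>0$. With an orthonormal basis $e_0,\dots,e_{n-1}$, define

$$w_j=\sum_{i\ge j}\sqrt{l_i}\,e_i,\qquad y_j=\frac{e_j}{\sqrt{l_j}}-\frac{e_{j-1}}{\sqrt{l_{j-1}}},\qquad A=\sum_{j=0}^{n-1}\frac{y_jy_j^T}{\mu_j},\qquad r_0=w_0,$$

where the second term of $y_0$ is omitted. Since $y_i^Tw_j=\delta_{ij}$, the matrix $A$ is SPD, with $Aw_j=y_j/\mu_j$ and $A^{-1}=\sum_j\mu_jw_jw_j^T$.

Define polynomials by

$$p_0=1,\qquad h_j(\lambda)=\lambda\sum_{i\le j}\mu_ip_i(\lambda),\qquad p_{j+1}=p_j-l_jh_j. \tag{5.1}$$

Induction gives $p_j(A)r_0=w_j$, with $w_n=0$, and $h_j(A)r_0=e_j/\sqrt{l_j}$. The polynomial $h_j$ has degree exactly $j+1$ and vanishes at zero. Hence $r_k^G=w_k$ and $\|r_k^G\|=g_k$.

Since $Ar_0=\sqrt{l_0}\,e_0$, EN3 takes $\gamma_0=1$. For $1\le k\le n/2$, Lemma 1.1 gives $r_k^{EN3}=q(A)r_0$ with $q\in\Pi_n$ and $q(1)=0$. Write $q=p_n+\sum_j\phi_jh_j$. Then $\|q(A)r_0\|^2=\sum_j\phi_j^2/l_j$, and the Cauchy–Schwarz inequality yields

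$$\|r_k^{EN3}\|\ge\frac{|p_n(1)|}{\big(\sum_jl_jh_j(1)^2\big)^{1/2}}\qquad(k\le n/2). \tag{5.2}$$

**THEOREM 5.1.** *Let $n\ge2$, $1=g_0>\dots>g_n=0$, and $\eta>0$. There is an SPD system of order $n$ with $\|r_k^G\|=g_k$ for $0\le k\le n$ and $\|r_k^{EN3}\|\ge g_1^2-\eta$ for $k\le n/2$.*

*Proof.* Let $\mu_1,\dots,\mu_{n-1}\to0$. By (5.1), $h_j(1)\to1/l_0$ and $p_n(1)\to1-1/l_0=-g_1^2/l_0$. The right-hand side of (5.2) tends to $g_1^2$. ∎

For example, GMRES can reach any given tolerance in two steps while EN3 gains less than one percent in $n/2$ steps. Theorem 5.1 places no bound on the condition number. The next theorem gives the exact dependence on it for a fixed tolerance.

**THEOREM 5.2.** *Let $0<\epsilon\le1/10$ and $\kappa\ge1$. There is an SPD system with $\kappa(A)\le\kappa$, $N^G(\epsilon)\le2$, and*

$$N^{EN3}(\epsilon)\ge\sqrt\kappa/21 .$$

*Every SPD system with $\kappa(A)\le\kappa$ satisfies $N^{EN3}(\epsilon)\le\lceil4\sqrt\kappa\,\rceil\,\lceil\log_2(1/\epsilon)\rceil$.*

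*Proof.* For $\kappa<104$ take $A=I$. Otherwise let $M=\lfloor\sqrt{\kappa/104}\rfloor$ and $n=M+2$, and put

$$l_0=\tfrac12,\quad l_1=\tfrac12-\epsilon^2,\quad\mu_0=2,\quad\mu_1=1,\qquad l_j=\frac{\epsilon^2}M,\quad\mu_j=\frac1{10M\epsilon^2}\quad(2\le j<n).$$

Then $g_2=\epsilon$, $h_0(1)=h_1(1)=2$, and $p_2(1)=-1+2\epsilon^2$. If $|p_i(1)|\le3/2$ for $2\le i\le j$, then (5.1) gives

$$|h_i(1)|\le2+0.15\epsilon^{-2}\le0.17\epsilon^{-2}\quad(2\le i\le j),\qquad|p_{j+1}(1)+1|\le0.19 .$$

By induction these estimates hold for all $j<n$. Thus $|p_n(1)|\ge0.81$ and $\sum_jl_jh_j(1)^2\le0.07\epsilon^{-2}$. By (5.2), $\|r_k^{EN3}\|>3\epsilon$ for $k\le n/2$. Hence $N^{EN3}(\epsilon)>n/2\ge\sqrt\kappa/21$.

With the convention $1/\mu_n=0$, we have

$$\|A\|\le\max_j\frac2{l_j}\Big(\frac1{\mu_j}+\frac1{\mu_{j+1}}\Big)\le40M^2,\qquad\|A^{-1}\|\le\sum_j\mu_jg_j^2\le2.6 .$$

So $\kappa(A)\le104M^2\le\kappa$.

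For the upper bound, put $F_k=r_k^TA_k^{-1}r_k$ and $a_k=\xi_k^TA\xi_k$, and consider the indices with $\xi_k\ne0$. Since $\gamma_kr_k^TAr_k\le\|r_k\|^2$, we have $\xi_k^TA_k^{-1}\xi_k\le F_k$. The decomposition $X_k=\mathbb R\xi_k+X_{k+1}$ is $A$-orthogonal, so

$$F_k\ge\xi_k^TA_k^{-1}\xi_k=\max_{x\in X_k}(2x^T\xi_k-x^TAx)=\frac{\|\xi_k\|^4}{a_k}+F_{k+1}.$$

Also $\|r_k\|^2-\|r_{k+1}\|^2\ge a_k^2/\|A_k\xi_k\|^2\ge a_k/\|A\|$. Summing both inequalities, we obtain

$$\sum_{j\ge k}\|\xi_j\|^2\le\Big(\sum_{j\ge k}\frac{\|\xi_j\|^4}{a_j}\Big)^{1/2}\Big(\sum_{j\ge k}a_j\Big)^{1/2}\le\big(F_k\|A\|\big)^{1/2}\|r_k\|\le\sqrt\kappa\,\|r_k\|^2 .$$

By (2.5), $i\|r_{k+i}\|^2\le\sqrt\kappa\,\|r_k\|^2$. The residual norm is therefore at least halved in every $\lceil4\sqrt\kappa\,\rceil$ steps. ∎

## 6. CONCLUSIONS

On positive definite systems, a suitably scaled EN method never needs more steps than GMRES. Its scaling invariant version can need a factor of order $\kappa\ln\kappa$ more, and this order is exact. Every nontrivial rule in the sense of Definition 4.1 loses a factor of order at least $\kappa$. For SPD matrices and a fixed tolerance $\epsilon\le1/10$, the worst loss of EN3 has order $\sqrt\kappa$.

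These are worst-case results, and the systems depend on the tolerance. They are consistent with the good behavior of EN3 in the published experiments. We have not determined the order of $W$ outside the range of Theorem 3.3, nor the worst ratio for symmetric matrices when the tolerance varies with $\kappa$.
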